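# Metric Quicklink Selection with τ User Types: An Optimal Θ(log τ) Reduction to Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quicklink helps only a user who notices it, and different users notice different links. We study quicklink selection with $\tau\ge2$ types of users, each with its own destinations and noticeability values. Navigation distance is a symmetric metric, and the goal is to minimize the expected distance that users have left to travel.

Our main result is that every such instance can be replaced by a random tree, namely one laminar family of sets of pages, weighted separately for each type. The tree never underestimates the cost of a solution for a type, and overestimates it by a factor of $O(\log\tau)$ in expectation. This factor does not depend on the number of pages or destinations, and it is optimal even on a line. The Fakcharoenphol–Rao–Talwar embedding theorem is the case of one type per point.

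For every fixed $\tau$, with links noticed independently, we obtain a randomized polynomial-time $O(\log\tau)$-approximation. We prove matching $\Omega(\log\tau)$ NP-hardness. If the doubling dimension is also fixed, we obtain a randomized approximation scheme.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Quicklinks, Noticeability, Tree embeddings, Facility location

## 1. INTRODUCTION

Consider the shortcuts shown under the homepage of a university on a search results page. An enrolled student knows that "Registrar" leads toward the course calendar. An applicant who wants the same calendar may overlook that link and click on "Academics". The search engine has to choose a few links that serve both of them.

Chakrabarti, Kumar, and Punera [6] formalized this task by giving each page a *noticeability*, the probability that a user recognizes it as a shortcut. Their treatment makes two compromises. First, they point out that noticeability ought to vary with the user, but adopt one value per page to keep the problem tractable. Second, their dynamic program, which can accommodate side constraints, needs a tree. They obtain one by discarding trails, show that doing so optimally is as hard as independent set, and use a heuristic with no guarantee.

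We ask how much must be lost in passing to a tree, and how the loss depends on the diversity of the users. We answer both questions when distances are symmetric and a solution is measured by the navigation that remains.

**Our contributions.** Let there be $\tau\ge2$ types of users. A type may have any number of destinations, anywhere in the metric.

1. *A reduction to trees.* One random laminar family preserves the cost of every solution for every type within an expected factor of $O(\log\tau)$ (Theorem 12). It depends only on the metric and the demands. It is therefore valid under arbitrary constraints on the solution and arbitrary correlations among the noticed links. The factor is optimal (Lemma 4).

2. *The approximability of the problem.* For fixed $\tau$ and independent noticing, there is a randomized polynomial-time $O(\log\tau)$-approximation, under a budget and a fixed number of quotas (Theorem 14). For an absolute constant $c>0$ and every sufficiently large fixed $\tau$, a factor of $c\log\tau$ is NP-hard (Lemma 5).

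3. *Low-dimensional metrics.* If the doubling dimension is fixed as well, the same problem has a randomized polynomial-time approximation scheme (Theorem 15).

At each distance scale we move the demand of each type to a sparse random set of representatives, at most $\tau$ of which are close together. The difficulty is to avoid paying $\log\tau$ at every scale. We protect isolated representatives by contracting balls around them. For crowded representatives, we partition the metric using weights that make the losses at successive scales telescope.

**Organization.** Section 2 reviews earlier work. Section 3 defines the problem and proves the lower bounds. Section 4 constructs the tree and derives the algorithms. Section 5 lists open questions.

## 2. RELATED WORK

Three lines of work are relevant: location problems with unreliable facilities, tree embeddings, and the techniques that we borrow.

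**Shortcuts and unreliable facilities.** The greedy algorithm of [6] saves a $1-1/e$ fraction of the optimal number of clicks. This gives no multiplicative bound on the clicks that remain. Minimizing the latter is a version of the reliable $k$-median problem of Snyder and Daskin [19], with an unnoticed link playing the role of a failed facility.

For a single common failure probability, there is a 4-approximation for facility location [18] and a 93-approximation for $k$-median [4]. The latter builds on [14], which obtains a laminar family from a linear program. Site-dependent probabilities have been treated by mathematical programming and heuristics [1, 10]. Kumar and Sabharwal [17] give a constant factor for two types of clients with nested sets of usable facilities. We allow each type its own arbitrary vector of probabilities.

**Tree embeddings.** Following Bartal [3], Fakcharoenphol, Rao, and Talwar [12] embed every $n$-point metric into a random dominating tree with expected stretch $O(\log n)$. Distances from $\tau$ chosen terminals can be preserved within $O(\log\tau)$ [11, 13]. In our setting, this is the case in which each type has a single destination. We replace each terminal by an arbitrary demand distribution and keep the bound. What we preserve is the total cost of each type, which is weaker than preserving the distances from each of its destinations.

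**Techniques.** Our representatives come from a weighted version of the pivot rule of [2]. Chakrabarty and Negahbani [7] use representatives at one scale to reduce center problems to partitions. Our partitions follow Calinescu, Karloff, and Rabani [5], with the volume-ratio analysis of [12, 16]. Contracting short distances to limit the number of relevant scales goes back to [3]. The weights in Section 4.2 are inspired by the fixed-share update of Herbster and Warmuth [15], and they use the ghost samples familiar from learning theory. The dynamic program uses standard trimming [21]. The approximation scheme uses hierarchical decompositions [20] and, like [9], treats badly cut balls separately.

## 3. FORMULATION

### 3.1 Background

Let $(V,d)$ be a metric on $n$ pages, such as click distance in a site whose links can be followed in both directions. Write $B(v,x)=\{u:d(u,v)\le x\}$. All input numbers are rational.

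**User types.** For each type $i\in\{1,\dots,\tau\}$ and page $v$ we are given three values:

- a demand $w^i_v\ge0$, the number of users of type $i$ with destination $v$;
- a fallback cost $\pi^i_v\ge0$, typically the distance from the homepage to $v$;
- a noticeability $\alpha^i(v)\in[0,1]$.

When a set $Q$ is displayed, a user of type $i$ notices each $u\in Q$ independently with probability $\alpha^i(u)$. She pays the distance from her destination to the nearest noticed link, or her fallback cost if that is smaller.

**The objective.** A *miss function* is any $\phi:2^V\to\mathbb R_{\ge0}$ such that $\phi(A)\ge\phi(A')$ whenever $A\subseteq A'$. Define
$$C^i(\phi)=\sum_v w^i_v\int_0^{\pi^i_v}\phi(B(v,x))\,dx. \tag{1}$$
The probability that a user of type $i$ notices no link in $A$ is the miss function
$$\phi^i_Q(A)=\prod_{u\in Q\cap A}(1-\alpha^i(u)).$$
By the tail formula for expectations, the total expected payment is $\mathrm{cost}(Q)=\sum_iC^i(\phi^i_Q)$. Other miss functions describe correlated noticing, or users who need several links.

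Suppose a trail in the model of [6] is a shortest path from the homepage, and its benefit is the distance saved. Make the trail a type that notices only its own pages. Its cost is then its length minus its effective benefit in [6].

A *quota* is a set of pages with lower and upper bounds on how many of them are chosen. The number of quotas is a fixed constant, and we assume that a feasible set exists.

**Problem 1 (Metric quicklink selection).** *Minimize $\mathrm{cost}(Q)$ over the sets $Q\subseteq V$ that have at most $k$ pages and satisfy the quotas.*

**Trees.** A family of sets is *laminar* if any two members are nested or disjoint. A *tree* is a laminar family $\mathcal L$ of nonempty subsets of $V$, with weights $\omega^i_K\ge0$ for each type $i$ and each $K\in\mathcal L$. Its cost is
$$\tilde C^i(\phi)=\sum_{K\in\mathcal L}\omega^i_K\,\phi(K).$$

**Definition 2 (Distortion).** *A random tree has distortion $\rho$ if, for every type $i$ and every miss function $\phi$, we have $\tilde C^i(\phi)\ge C^i(\phi)$ in every outcome and $\mathbb E\,\tilde C^i(\phi)\le\rho\,C^i(\phi)$.*

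### 3.2 Hardness

We first relate Definition 2 to ordinary tree embeddings.

**Lemma 3.** *Give every point $j$ its own type, with unit demand at $j$, no other demand, and fallback cost $\operatorname{diam}V$. A random tree of distortion $\rho$ yields a random ultrametric $d_T\ge d$ with $\mathbb E\,d_T(u,v)\le2\rho\,d(u,v)$ for all $u,v$.*

*Proof.* For $u\ne v$, let $K(u,v)$ be the smallest member of $\mathcal L\cup\{V\}$ containing both, and set $d_T(u,v)=\operatorname{diam}K(u,v)$. This dominates $d$, and it is an ultrametric by laminarity.

Let $\phi_v(A)=\mathbf 1[v\notin A]$, so that $C^j(\phi_v)=d(j,v)$. Since $C^j(\phi_j)=0$, almost surely every set of positive weight for type $j$ contains $j$. Let $u\in K(j,v)$. A member of $\mathcal L$ that contains $j$ but not $u$ is a proper subset of $K(j,v)$, and so it misses $v$. Hence
$$\tilde C^j(\phi_v)\ge\tilde C^j(\phi_u)\ge d(j,u).$$
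It follows that $d_T(j,v)\le2\tilde C^j(\phi_v)$. Now take expectations. □

**Lemma 4.** *There is an instance with $\tau$ types on a line for which every random tree has distortion at least $\frac14\ln\tau$.*

*Proof.* Apply Lemma 3 to $\{1,\dots,\tau\}$. By the ultrametric inequality, among any $\ell$ consecutive pairs $(j,j+1)$ there is one with $d_T(j,j+1)\ge\ell$. Therefore
$$2\rho(\tau-1)\ge\mathbb E\sum_{j<\tau}d_T(j,j+1)\ge\sum_{\ell=1}^{\tau-1}\Big\lfloor\frac{\tau-1}{\ell}\Big\rfloor\ge\frac{\tau-1}{2}\ln\tau.\qquad\square$$

The same loss is unavoidable for algorithms that do not use trees.

**Lemma 5.** *There is $c>0$ such that, for every sufficiently large fixed $\tau$, Problem 1 is NP-hard to approximate within $c\log\tau$. This holds with no quotas, noticeabilities in $\{0,1\}$, and fallback costs equal to distances from a homepage.*

*Proof.* For some $\delta>0$, it is NP-hard to distinguish cubic graphs with a vertex cover of size $k$ from those with no vertex cover of size at most $(1+\delta)k$ [8]. Let the graph have $m$ edges. We may assume $m\le3k$, since otherwise no cover of size $k$ exists. In the second case, any $k$ vertices leave at least $\delta k\ge\delta m/3$ edges uncovered.

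Set $h=\lfloor\log_3\tau\rfloor-1$. The pages are the vertices and edges of the graph. Their distances are those of the vertex–edge incidence graph, truncated at $2h$. Add a homepage at distance $h$ from every other page.

A ball of radius $h$ in the incidence graph has fewer than $3^{h+1}\le\tau$ nodes. We can thus greedily color the edges with $\tau$ colors so that edges of the same color are more than $h$ apart. Type $i$ has unit demand at each edge of color $i$, and it notices exactly the endpoints of those edges.

A covered edge pays 1. An uncovered edge pays $h$, because the endpoints of all other edges of its color are at distance at least $h$. The optimum is $m$ in the first case and at least $\delta hm/3$ in the second. □

Some restriction on $\tau$ is needed for polynomial time, as the hitting set reduction of [6] shows. Place the elements and one destination at mutual distance 1, and let each set be a type that notices exactly its members. With fallback cost $\Pi\ge1$, the optimum is $\tau$ if a hitting set of size $k$ exists and at least $\Pi$ otherwise. Here $\Pi$ can be exponentially large.

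## 4. ALGORITHMS

Put $\lambda=\log_2\tau$, so $1\le\lambda\le\tau$. Scale the distances and fallback costs so that distinct pages are at least 64 apart.

### 4.1 Extracting a tree from a metric

**Levels.** Let $D_t=32^t$. Let $L\ge1$ be the least integer for which $D_L$ is at least the diameter and every fallback cost. Set $x_0=0$, and $x_t=2D_t$ for $t\ge1$. We split the integral in (1) into levels by defining
$$a^i_t(v)=w^i_v\cdot\operatorname{length}\big([x_t,x_{t+1})\cap[0,\pi^i_v)\big).$$
Then
$$a^i_t(v)\le64D_t\,w^i_v,\qquad\sum_{t=0}^La^i_t(v)=w^i_v\pi^i_v. \tag{2}$$

**Representatives.** Run the following procedure independently for each type $i$ and each level $1\le t\le L$.

> Set $U\leftarrow\{v:a^i_t(v)>0\}$.
> While $U\ne\emptyset$: draw $y\in U$ with probability proportional to $a^i_t(y)$, make $y$ the representative of every point of $U\cap B(y,D_t)$, and remove these points from $U$.

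Let $N^i_t$ be the set of points drawn, and let $y^i_t(v)$ be the representative of $v$. Let $W^i_t(y)$ be the total $a^i_t$-weight represented by $y$, which is zero if $y\notin N^i_t$. Put $N_t=\bigcup_iN^i_t$.

**Lemma 6.** *For every $y$, we have $\mathbb E\,W^i_t(y)=a^i_t(y)$.*

*Proof.* Write $a=a^i_t$. Let $X$ equal $a(y)$ while $y\in U$, and $W^i_t(y)$ otherwise. Suppose $y\in U$, and put $A=a(U\cap B(y,D_t))$. The next draw removes $y$ with probability $A/a(U)$. It makes $X=A$ if $y$ itself is drawn, and $X=0$ if another point removes $y$. The expected new value is
$$\frac{a(y)}{a(U)}A+\Big(1-\frac A{a(U)}\Big)a(y)=a(y).$$
So $X$ is a martingale, and the process ends within $n$ draws. □

Distinct points of $N^i_t$ are more than $D_t$ apart. This gives the following.

**Observation 7.** *A set of diameter at most $D_t$ contains at most $\tau$ points of $N_t$.*

**Shields.** For $y\in N_t$, define
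$$g_t(y)=\min\{D_t,\ d(y,N_t\setminus\{y\})\},\qquad\sigma_t(y)=g_t(y)+D_t/\tau.$$
The *shields of level $s$* are the balls
$$B\Big(y,\ \frac{\sigma_t(y)D_t}{64D_s}\Big),\qquad1\le t\le s,\quad y\in N_t.$$
Give a step from $u$ to $v$ length zero if one of these shields contains both points, and length $d(u,v)$ otherwise. Let $d_s$ be the resulting shortest-path pseudometric. Clearly $d_s\le d$. The next lemma shows that the shields cannot bring distant points together.

**Lemma 8.** *If $d_s(u,v)\le3D_s/8$, then $d(u,v)\le D_s/2$.*

*Proof.* Take a shortest path from $u$ to $v$ with the fewest steps. Attribute each zero-length step to a shield containing its ends. No shield is used twice, since otherwise the path could be shortcut. Reroute each such step through the center of its shield, and let $\ell\ge d(u,v)$ be the $d$-length of the resulting walk.

Let $Y_t\subseteq N_t$ be the set of centers of the used shields with index $t$. Order $Y_t$ along the walk. Every member but the last is followed by a different point of $N_t$, so
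$$\sum_{y\in Y_t}g_t(y)\le\ell+D_t.$$
The points of the walk can be divided into $\lfloor\ell/D_t\rfloor+1$ sets of diameter at most $D_t$. Observation 7 gives $|Y_t|D_t/\tau\le\ell+D_t$. Thus $\sum_{y\in Y_t}\sigma_t(y)\le2(\ell+D_t)$, and
$$\ell\le d_s(u,v)+\sum_{t\le s}\frac{2D_t}{64D_s}\cdot2(\ell+D_t)\le\frac38D_s+\frac2{31}(\ell+D_s).$$
Hence $29\ell\le14D_s$. □

**Partitions.** The next step takes weights $\mu_s:V\to\mathbb Z_{\ge0}$ for $1\le s\le L$, which we choose later. Points of positive weight are *centers*. We make two assumptions.

(A1) Every point of $N_s$ is within distance $D_s/8$ of a center of level $s$.

(A2) Every set of diameter at most $D_s$ has $\mu_s$-weight at most $M$, where $M\ge1$.

Do the following independently at each level $s$.

> Order the centers by sampling without replacement, with probabilities proportional to $\mu_s$.
> Draw $\beta_s$ uniformly from $[D_s/8,D_s/4]$.
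> Assign each $v$ to the first center $z$ with $d_s(v,z)\le\beta_s$.

The points assigned to one center form a class, and the unassigned points form one more class. Let $\mathcal P_t$ be the common refinement of the partitions of levels $t,\dots,L$. Let $K_t(v)$ be the part of $\mathcal P_t$ that contains $v$.

Our tree consists of the singletons and the parts of all the $\mathcal P_t$. Its weights are given by
$$\tilde C^i(\phi)=\sum_ya^i_0(y)\,\phi(\{y\})+\sum_{t=1}^L\sum_yW^i_t(y)\,\phi(K_t(y)). \tag{3}$$

By Lemma 8, the class of a center of level $t$ has diameter at most $D_t$. By (A1), each point of $N_t$ lies in such a class. So $K_t(y^i_t(v))\subseteq B(v,x)$ for all $x\ge x_t$. Comparing (1) and (3) level by level gives
$$\tilde C^i(\phi)\ge C^i(\phi)\quad\text{in every outcome.} \tag{4}$$

For the upper bound, we need the probability that a ball is split. Define
$$\gamma_s(v)=1+\ln\frac M{\max\{1,\ \mu_s(B(v,D_s/16))\}},\qquad\Gamma=1+\ln M,$$
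so that $1\le\gamma_s(v)\le\Gamma$. Let $p_t(v,R)$ be the probability that $B(v,R)\not\subseteq K_t(v)$, given the representatives and the weights.

**Lemma 9.** *For all $v$ and $R>0$,*
$$p_t(v,R)\le16R\sum_{s=t}^L\frac{\gamma_s(v)}{D_s}\le\frac{17\Gamma R}{D_t}. \tag{5}$$
*If $y\in N_t$, then also*
$$p_t(y,R)\le\frac{1088\,\Gamma R^2}{\sigma_t(y)D_t}. \tag{6}$$

*Proof.* We claim that level $s$ splits $A=B(v,R)$ with probability at most $16\gamma_s(v)R/D_s$. We may assume $R\le D_s/16$.

Say that a center $z$ *reaches* $A$ if $d_s(z,A)\le\beta_s$. By Lemma 8, such a center lies in $B(v,D_s/2)$. List the centers of this ball as $z_1,z_2,\dots$. Put first the *inner* centers, those in $B(v,D_s/16)$, and then the others in nondecreasing order of $d_s(z,A)$. Let $M_l=\mu_s(\{z_1,\dots,z_l\})$, which is at most $M$.

If $A$ is split, then the first center in the random order that reaches $A$ fails to take all of $A$. This center is not inner, since all of $A$ is within $D_s/8$ of an inner center. If it is $z_l$, then
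$$d_s(z_l,A)\le\beta_s<d_s(z_l,A)+2R,$$
which has probability at most $16R/D_s$. Moreover, $z_1,\dots,z_{l-1}$ then reach $A$ too, so $z_l$ must precede all of them. That event is independent of $\beta_s$ and has probability $\mu_s(z_l)/M_l$.

This ratio is 1 for $l=1$ and at most $\ln(M_l/M_{l-1})$ for $l\ge2$. Its sum over the centers that are not inner is therefore at most $\gamma_s(v)$. This proves the claim, and summing over $s\ge t$ gives (5).

For (6), suppose $s\ge t$ and $D_s\le\sigma_t(y)D_t/(64R)$. Then $B(y,R)$ lies in a shield of level $s$. It has $d_s$-diameter zero, so level $s$ does not split it. Sum the claim over the remaining levels. □

### 4.2 Choosing the weights

Suppose that $\mu_s$ were the indicator of $N_s$. For a fixed radius $R$, Lemma 9 would give a loss of $O(\log\tau)$ at each of $O(\log\tau)$ levels. To remove one logarithm, we let each level inherit the weights of the level above, renormalized locally.

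Let $G_t$ be the union of $\tau$ fresh copies of the random set $N_t$, independent of each other and of everything else. We call its points *ghosts*. Set $m_{L+1}=0$, and for $t=L,\dots,1$ define
$$m_t(z)=\tau\cdot\mathbf 1[z\in G_t]+\Big\lfloor\frac{\tau^3\,m_{t+1}(z)}{m_{t+1}(B(z,D_t))}\Big\rfloor,\qquad\mu_t=m_t+\mathbf 1_{N_t}, \tag{7}$$
where $0/0=0$.

Let $X$ have diameter at most $D_t$. It contains at most $\tau^2$ points of $G_t$, and $X\subseteq B(z,D_t)$ for every $z\in X$. So each of the two terms of $m_t$ sums to at most $\tau^3$ over $X$, and
$$m_t(X)\le2\tau^3. \tag{8}$$
Thus (A1) and (A2) hold with $M=3\tau^3$, and $\Gamma=O(\lambda)$.

Define $\bar\gamma_s(v)$ as $\gamma_s(v)$ with $m_s$ in place of $\mu_s$. Then $\gamma_s(v)\le\bar\gamma_s(v)\le\Gamma$, and $\bar\gamma_s(v)$ depends only on the ghosts. A single nearby ghost makes these numbers telescope.

**Lemma 10.** *Let $1\le t_0\le T\le L$ with $D_T\le\tau D_{t_0}$. If some $z\in G_T$ has $d(z,v)\le D_{t_0}$, then $\sum_{s=t_0}^T\bar\gamma_s(v)=O(\lambda)$.*

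*Proof.* Put $b_s=m_s(B(v,D_s/16))$, which is at most $2\tau^3$ by (8). For $t_0<s\le T$ we have
$$B(z,D_{s-1})\subseteq B(v,2D_{s-1})=B(v,D_s/16).$$
Suppose $m_s(z)\ge2$. The quantity rounded down in the definition of $m_{s-1}(z)$ is then at least $\tau^3m_s(z)/b_s\ge1$. Rounding loses at most a factor of two, so
$$m_{s-1}(z)\ge\frac{\tau^3}{2b_s}\,m_s(z)\ge\frac{m_s(z)}4. \tag{9}$$

We have $m_T(z)\ge\tau\ge32^{T-t_0}$. By downward induction, $m_s(z)\ge32^{s-t_0}$ and (9) holds for all $t_0<s\le T$. Multiplying these inequalities and using (8),
$$\prod_{s=t_0+1}^T\frac{\tau^3}{2b_s}\le m_{t_0}(z)\le2\tau^3.$$
For these $s$ we have $b_s\ge1$, so $\bar\gamma_s(v)=1+\ln6+\ln(\tau^3/(2b_s))$. Hence
$$\sum_{s=t_0}^T\bar\gamma_s(v)\le\Gamma+3(T-t_0)+\ln(2\tau^3).$$
Finally, $T-t_0\le\lambda/5$. □

At levels with no nearby ghost, a representative is unlikely to be crowded by other types, and its shields protect it. The next lemma combines the two cases.

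**Lemma 11.** *For every type $i$, point $y$, and $R>0$,*
$$\sum_{t=1}^L\mathbb E\big[W^i_t(y)\,p_t(y,R)\big]=O(\lambda)\,w^i_yR.$$

*Proof.* We define random numbers $\bar p_t\ge0$ with two properties. They depend only on the ghosts and on the representatives of types other than $i$. Also, $p_t(y,R)\le\bar p_t$ whenever $y\in N^i_t$. Independence, Lemma 6, and (2) then give
$$\mathbb E[W^i_t(y)\,p_t(y,R)]\le a^i_t(y)\,\mathbb E\bar p_t\le64\,w^i_y\,\mathbb E[D_t\bar p_t].$$
It suffices to show that $\mathbb E\sum_tD_t\bar p_t=O(\lambda R)$.

*Low levels, with $D_t<\lambda R$.* Take $\bar p_t=1$. The sum is geometric and is $O(\lambda R)$.

*High levels, with $D_t>\tau R$.* Since $\sigma_t(y)\ge D_t/\tau$, inequality (6) allows $\bar p_t=1088\,\Gamma\tau R^2/D_t^2$. The sum is again geometric and is $O(\Gamma R)$.

The remaining *middle levels* satisfy $\lambda R\le D_t\le\tau R$. There are at most $1+\lambda/5$ of them, and we may assume that there is at least one. Let $t_0$ be the lowest. Let $T$ be the highest middle level for which $G_T$ meets $B(y,\lambda R)$, and set $T=t_0-1$ if there is none.

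*Middle levels $t\le T$.* By (5) we may take $\bar p_t=16R\sum_{s\ge t}\bar\gamma_s(y)/D_s$. Lemma 10 applies, because $D_T\le\tau R\le\tau D_{t_0}$ and $\lambda R\le D_{t_0}$. Exchanging the sums,
$$\sum_{t=t_0}^TD_t\bar p_t\le17R\Big(\sum_{s=t_0}^T\bar\gamma_s(y)+\Gamma\Big)=O(\lambda R).$$
The term $\Gamma$ accounts for all $s>T$.

*Middle levels $t>T$.* Suppose first that no other type has a representative of level $t$ in $B(y,\lambda R)$. If $y\in N^i_t$, then the other representatives of type $i$ are more than $D_t\ge\lambda R$ away, so $\sigma_t(y)\ge\lambda R$. By (6) we may take $\bar p_t=1088\,\Gamma R/(\lambda D_t)$, and $D_t\bar p_t=O(R)$.

Otherwise take $\bar p_t=17\Gamma R/D_t$, by (5). This happens only if $N_t$ meets $B(y,\lambda R)$ and $G_t$ does not. If $N_t$ meets this ball with probability $q$, that event has probability $q(1-q)^\tau\le1/\tau$.

So each middle level contributes $O(R+\Gamma R/\tau)=O(R)$ in expectation to this last case. There are $O(\lambda)$ middle levels. □

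**Theorem 12.** *For every finite metric and every $\tau\ge2$ types of demands and fallback costs, one can sample in polynomial time a random tree of distortion $O(\log\tau)$.*

*Proof.* Use the tree (3) with the weights (7). Domination is (4).

Fix $i$, $\phi$, and $y$. Let $R$ range over the positive distances from $y$ and the value $\infty$. The function $x\mapsto\phi(B(y,x))$ is a nonnegative, nonincreasing step function. So there are $c_R\ge0$ with
$$\phi(B(y,x))=\sum_Rc_R\,\mathbf 1[x<R].$$
The contribution of $y$ to (1) is therefore $w^i_y\sum_Rc_R\min(R,\pi^i_y)$.

Compare a set $K\ni y$ with the largest ball around $y$ that it contains. This gives
$$\phi(K)\le\sum_Rc_R\,\mathbf 1[B(y,R)\not\subseteq K], \tag{10}$$
where the indicator, and likewise $p_t(y,R)$, is read as 1 for $R=\infty$. The expected contribution of $y$ to (3) is thus at most
$$\sum_Rc_R\Big(a^i_0(y)+\sum_{t=1}^L\mathbb E[W^i_t(y)\,p_t(y,R)]\Big).$$
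By Lemma 6 and (2), the bracket is at most $w^i_y\pi^i_y$. For finite $R$ it is also $O(\lambda)w^i_yR$, by Lemma 11 and because $a^i_0(y)\le64w^i_y\le w^i_yR$. Summing over $y$ proves the bound.

For the running time, $L$ is polynomial in the input size, and the weights (7) are integers at most $3\tau^3$. Each $\beta_s$ matters only through its position among polynomially many rational numbers. □

With Lemma 3, the case $\tau=n$ recovers the theorem of [12].

### 4.3 Algorithms for trees

We state the dynamic program in a form that also serves Section 4.4. A *hierarchy* is a laminar family that contains $V$ and in which every non-singleton member is the disjoint union of two others, its children.

Let $\mathcal A$ be an explicitly given family of nonempty sets with weights $\omega^i_A\ge0$. The *traces* at a member $K$ of the hierarchy are the distinct nonempty sets $A\cap K$ with $A\in\mathcal A$ and $A\not\subseteq K$.

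**Lemma 13.** *Suppose a hierarchy is given with at most $b\ge1$ traces at each member. For $\varepsilon\in(0,1]$, the function*
$$F(Q)=\sum_i\sum_{A\in\mathcal A}\omega^i_A\,\phi^i_Q(A)$$
*can be minimized within $1+\varepsilon$, subject to the budget and quotas, in time $(I/\varepsilon)^{O(\tau b)}$. Here $I$ is the input size.*

*Proof.* The *signature* of $X\subseteq K$ consists of the number $\sum_i\sum_{A\in\mathcal A,\,A\subseteq K}\omega^i_A\phi^i_X(A)$, together with $\phi^i_X(A')$ for each type $i$ and each trace $A'$ at $K$. The *counts* of $X$ are its size and the sizes of its intersections with the quota sets.

Put $\delta=\varepsilon/(2n)$. Call two subsets of $K$ equivalent if their counts agree and each pair of corresponding signature entries are both zero or lie in one interval $[(1+\delta)^a,(1+\delta)^{a+1})$ with $a\in\mathbb Z$. Nonzero entries lie between $2^{-\mathrm{poly}(I)}$ and $2^{\mathrm{poly}(I)}$. So there are $(I/\varepsilon)^{O(\tau b)}$ classes.

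At a singleton, keep both subsets. At a member $K$ with children $K_1,K_2$, form all unions $X_1\cup X_2$ of sets kept at the children, and keep one from each class that occurs.

We claim that for every $X\subseteq K$, some kept set has the same counts and has signature entries at most $(1+\delta)^{|K|-1}$ times those of $X$. To see this, note that
$$\phi^i_{X_1\cup X_2}(A)=\phi^i_{X_1}(A\cap K_1)\,\phi^i_{X_2}(A\cap K_2).$$
If $A$ lies in neither child, each factor is a signature entry of a child or equals 1. The sets lying in one child are accounted for by the first entry of that child. Thus every entry at $K$ is a nonnegative combination of products with at most one factor from each child.

By induction, the children lose a factor of at most $(1+\delta)^{|K|-2}$ together. Keeping one set per class loses another $1+\delta$. This proves the claim.

At $V$, return the best feasible kept set, and use $(1+\delta)^n\le1+\varepsilon$. □

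**Theorem 14.** *Problem 1 has a randomized algorithm that runs in time $I^{O(\tau)}$ and returns a feasible set of expected cost $O(\log\tau)$ times the optimum.*

*Proof.* Sample the tree of Theorem 12 and extend it to a hierarchy. The only possible trace at a member $K$ is $K$ itself. Apply Lemma 13 with $b=\varepsilon=1$ to obtain $Q$. If $Q^*$ is optimal for Problem 1, then
$$\mathbb E\,\mathrm{cost}(Q)\le\mathbb E\,F(Q)\le2\,\mathbb E\,F(Q^*)=O(\log\tau)\,\mathrm{cost}(Q^*).\qquad\square$$

By Lemma 5, this ratio is optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same inequalities apply to any family of feasible sets: an approximation algorithm for trees gives one for all metrics, with a further loss of $O(\log\tau)$.

### 4.4 Low-dimensional metrics

A metric has doubling dimension at most $\kappa$ if every ball can be covered by $2^\kappa$ balls of half the radius. Lemma 4 shows that trees remain lossy in such metrics. Allowing a bounded number of traces removes almost all of the loss.

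**Theorem 15.** *Fix $\tau$, $\kappa\ge1$, and $\varepsilon>0$. On metrics of doubling dimension at most $\kappa$, Problem 1 has a randomized polynomial-time algorithm with expected cost at most $1+\varepsilon$ times the optimum.*

*Proof.* Run Section 4.1 with $\mu_s$ the indicator of a maximal $D_s/8$-separated subset of $V$. Then (A1) and (A2) hold with $M=2^{O(\kappa)}$, so $\Gamma=O(\kappa)$. Every point is assigned at every level, so all parts of $\mathcal P_t$ have diameter at most $D_t$.

Let $\mathcal P_t$ consist of singletons for $t\le0$, and let $\mathcal P_t=\{V\}$ for $t>L$. By the doubling property, every part of $\mathcal P_{t+1}$ contains $2^{O(\kappa)}$ parts of $\mathcal P_t$.

*The family.* Fix an integer $h\ge1$ and put $\theta=32^{-h}$. For $t\ge1$, call $(v,t)$ *good* if $B(v,x_{t+1})\subseteq K_{t+h}(v)$, and *bad* otherwise. Consider a term of (1) with $w^i_v>0$, $x<\pi^i_v$, and $x\in[x_t,x_{t+1})$. Replace its ball $B(v,x)$ by

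- $\{v\}$, if $t=0$;
- the union of the parts of $\mathcal P_{t-h}$ contained in $B(v,x)$, if $(v,t)$ is good;
- $K_t(y^i_t(v))$, if $(v,t)$ is bad.

Each replacement is a subset of the ball, so the resulting cost $\hat C^i(\phi)$ is at least $C^i(\phi)$. It is a weighted sum over a family $\mathcal A$ of polynomial size.

*The error.* In the first two cases the replacement contains $B(v,(1-\theta)x)$. These terms total at most $C^i(\phi)/(1-\theta)$.

For the third case, condition on the representatives and let $y=y^i_t(v)$. By (5), the pair $(v,t)$ is bad with probability at most $1088\,\Gamma\theta$. Together with (6), the probability that it is bad and $B(y,R)\not\subseteq K_t(y)$ is at most
$$1088\,\Gamma\min\{\theta,\ \tau R^2/D_t^2\}.$$
Apply (10) at $y$, and then Lemma 6. The expected coefficient of $c_R$ is at most
$$1088\,\Gamma\sum_ta^i_t(y)\min\{\theta,\ \tau R^2/D_t^2\}=O(\Gamma\sqrt{\tau\theta})\,w^i_y\min(R,\pi^i_y).$$
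The bound in terms of $R$ follows from (2) by splitting the sum at $D_t=R\sqrt{\tau/\theta}$. The bound in terms of $\pi^i_y$ follows by replacing the minimum with $\theta$. Hence
$$\mathbb E\,\hat C^i(\phi)\le\big(1+O(\Gamma\sqrt{\tau\theta})\big)\,C^i(\phi).$$
Assume $\varepsilon\le1$. A constant $h$ makes this factor at most $1+\varepsilon/3$.

*The traces.* Extend the parts of all the $\mathcal P_t$ to a hierarchy. Each member $K$ is a union of parts of some $\mathcal P_s$ inside one part of $\mathcal P_{s+1}$. Each $A\in\mathcal A$ is, for some $t$, a union of parts of $\mathcal P_{t-h}$ inside one part of $\mathcal P_{t+h}$.

If $A$ meets $K$ and is not contained in it, then $t+h>s$. So $A\cap K$ is a union of parts of $\mathcal P_{s+1-2h}$. There are only $2^{O(\kappa h)}$ such parts in $K$, and the number of traces is bounded by a constant.

Apply Lemma 13 with accuracy $\varepsilon/3$, and conclude as in Theorem 14. □

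## 5. CONCLUSIONS AND FUTURE WORK

For symmetric navigation distances, the worst-case loss in passing to a tree is $\Theta(\log\tau)$, where $\tau$ is the number of user types. For fixed $\tau$ and independent noticing, this is also the best approximation ratio for the remaining navigation cost, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We have not optimized the constants or tested the algorithms on browsing data.

Several questions remain. Our proofs use symmetry, and it would be useful to know which directed site graphs admit a similar reduction. The dynamic program handles quotas but not the parent–child constraints of [6], since our tree need not follow the hyperlinks of the site. Finally, if the types are ranked by importance, one may ask whether a single random tree can give type $i$ distortion $O(\log(i+1))$.
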